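# Learned, Then Lost: How Muon Unlearns Shared Representations After the Loss Has Converged

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon takes steps of a fixed size, so its weights keep moving after the training loss has converged. We ask what this motion does to a generalizing solution that has already been found. We answer for the routing task, in which a three-layer linear network is trained on some pairs of input and output domains and tested on all of them. For symmetric training graphs and orthogonal initialization, we determine the whole discrete-time trajectory of full-batch Muon without momentum, at every small constant learning rate $\eta$. From small initialization, the network learns the shared representation and then unlearns it. While the training loss stays $O(\eta^2)$, the predictions pass through the singular spaces of the training graph in decreasing order, at times given by an explicit formula. Every stage after the first is worse than predicting zero. For scalar tasks, we show that the stages with singular value above $1/\sqrt2$ survive Gaussian initialization at polynomial width. We also find the sharp amount of weight decay that prevents unlearning.

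## 1 Introduction and Background

The inductive bias of an optimizer is usually read off the solution at which the training loss converges. For gradient descent (GD) with small steps this is enough, because the updates vanish with the gradient. The updates of Muon [2] do not vanish.

Dragutinović, Zhang and Ranganath [1] argue that Muon gains speed by giving up the saddle-to-saddle dynamics of GD. One of their examples is the routing task of Saxe et al. [4]. There, simplified Muon fits the trained pairs of domains and fails on the others, and they take the convergence of the loss to settle the outcome. In an appendix on fully observed regression, they also note that learned singular values keep oscillating.

Such oscillations are harmless when the loss determines the whole function. Their routing loss, however, sees only 14 of 49 pairs. This suggests a question: *if Muon does find the shared representation, does it keep it?*

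We show that it does not. Our contributions are:

- We reduce simplified Muon on the routing task, exactly and in discrete time, to a recursion on the spectrum of the training graph (Section 2).
- We prove that the network unlearns the shared representation in stages that are invisible in the training loss. We compute the predictions in every stage and the time of every transition (Section 3).
- We prove that the early stages are stable under perturbations that break the symmetry (Section 4).
- We locate the weight decay at which unlearning stops. With the hidden layer frozen, we show that no momentum coefficient stops it (Section 5).

Arora, Li and Panigrahi [5] showed that normalized GD drifts toward flatter minimizers over $\eta^{-2}$ steps, and the drift studied here is of that kind. What is new is where it takes Muon: **simplified Muon has saddle-to-saddle dynamics of its own, which begin after the loss has converged and lead away from the simple solution.**

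**Muon and Spectral GD.** If $G=USV^\top$ is a compact SVD, let $\operatorname{orth}(G)=UV^\top$, with $\operatorname{orth}(0)=0$. For each weight matrix, Muon keeps a buffer $G_t=\mu G_{t-1}+\nabla L$ and subtracts $\eta\operatorname{orth}(G_t)$ from the weights. Spectral GD [3] is the case $\mu=0$. We use exact orthogonalization and full batches throughout.

## 2 Routing Reduces to the Spectrum of the Training Graph

**Task and model.** There are $M$ encoders $A_j\in\mathbb R^{H\times d_{\rm in}}$, $M$ decoders $B_o\in\mathbb R^{H\times d_{\rm out}}$, and a shared layer $W\in\mathbb R^{H\times H}$. The route from input domain $j$ to output domain $o$ computes $F_{oj}=B_o^\top WA_j$. Every route should compute the same matrix $T\ne0$, but only the pairs in a set $E$ are trained. The training loss and test error are

$$
L=\frac12\sum_{(o,j)\in E}\|F_{oj}-T\|_F^2,\qquad
\mathrm{Err}=\frac{1}{M^2\|T\|_F^2}\sum_{o,j}\|F_{oj}-T\|_F^2 .
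$$

Predicting zero gives $\mathrm{Err}=1$. The orthonormal input codes of [1] are absorbed into the $A_j$.

**Assumptions.** The bipartite graph $E$ is connected, is not complete, and looks the same from every edge. The stacked encoders, and the stacked decoders, start with orthogonal columns of length $\epsilon$, and $W$ starts at zero. This initialization uses no knowledge of the data. The graph of [1], a cycle with $M=7$, is allowed, as are its layer sizes.

**Patterns.** Let $P$ be the indicator matrix of $E$, scaled to have row sums one. Write

$$
P=\sum_{i=1}^m\lambda_iU_iV_i^\top,\qquad 1=\lambda_1>\dots>\lambda_m>0,\qquad 
\Psi_i=\frac{M}{d_i\lambda_i}U_iV_i^\top ,
$$

where $d_i$ is the multiplicity of the singular value $\lambda_i$. Every $\Psi_i$ equals one on $E$, so the predictions $F_{oj}=(\Psi_i)_{oj}T$ have zero training loss.

The pattern $\Psi_1$ is the all-ones matrix, which is what a shared representation produces. The other patterns are orthogonal to it and have

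$$
\mathrm{Err}=1+\frac1{d_i\lambda_i^2}>1 .
$$

**Reduction.** The singular values of $T$ are learned independently. The state belonging to a singular value $s$ is a scalar $w$ and a vector $x\in\mathbb R^m$. With $\Lambda=\operatorname{diag}(\lambda_i)$, Spectral GD becomes

$$
w\leftarrow w+\eta\sigma,\qquad x\leftarrow x+\eta\sigma\frac{\Lambda x}{|\Lambda x|},\qquad \sigma=\operatorname{sign}(s-w\,x^\top\Lambda x). \tag{1}
$$

The network predicts a mixture of the patterns $\Psi_i$, with weights proportional to $\lambda_ix_i^2$.

## 3 Spectral GD Unlearns One Singular Space at a Time

The formal statements and proofs for this section are in Appendix B. They exclude a countable set of values of $s$ for which an iterate lands exactly on the target.

**Theorem 3.1 (Gradient descent, informal).** *GD with small steps converges to the pattern $\Psi_1+O(\epsilon^3)$.*

**Theorem 3.2 (Unlearning, informal).** *For every $\epsilon\le1$ and every small $\eta$, Spectral GD reaches $L=O(\eta^2)$ in $O(1/\eta)$ steps and stays there. Its pattern eventually stays within $O(\eta)$ of $\Psi_m$, the pattern of the smallest singular value.*

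**Theorem 3.3 (Staircase, informal).** *Let $\eta\le\epsilon\to0$. When the singular value $s$ is first fitted, its pattern is $\Psi_1$. It then visits $\Psi_2,\dots,\Psi_m$ in order, and moves from $\Psi_i$ to $\Psi_{i+1}$ at step*

$$
(\tau_i+o(1))\,\frac{s^{2/3}\log(1/\epsilon)}{\eta^2},\qquad 
\tau_i=2\left(\frac1{\lambda_i}+\frac1{\lambda_{i+1}}-1\right).
$$

A smaller learning rate therefore postpones the stages without changing them. The weakest components of the task are forgotten first.

For the cycle of [1], $\lambda_{l+1}=\cos(\pi l/7)$. At graph distance $D$, the pattern $\Psi_{l+1}$ equals $\cos(\pi lD/7)/\cos(\pi l/7)$. The predictions, as multiples of the correct answer, are:

| Stage | $\lambda_i$ | $D=1$ (trained) | $D=3$ | $D=5$ | $D=7$ | Err | $\tau_i$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 1 | 0 | 2.22 |
| 2 | 0.901 | 1 | 0.25 | −0.69 | −1.11 | 1.62 | 3.43 |
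| 3 | 0.623 | 1 | −1.45 | −0.36 | 1.60 | 2.29 | 10.20 |
| 4 | 0.223 | 1 | −2.80 | 4.05 | −4.49 | 11.10 | ∞ |

**Mechanism.** A step up followed by a step down does not return to the starting point. Suppose $x$ lies on the $i$-th axis and oscillates between $a$ and $a+\eta$. Over two steps, an infinitesimal coordinate $x_l$ is multiplied by

$$
\Big(1+\frac{\eta\rho}{a}\Big)\Big(1-\frac{\eta\rho}{a+\eta}\Big)=1+\frac{\eta^2\rho(1-\rho)}{a(a+\eta)},\qquad \rho=\frac{\lambda_l}{\lambda_i}.
$$

Coordinates with larger singular values shrink, and those with smaller ones grow. The shared representation has the largest singular value, so every other pattern grows at its expense.

## 4 Unlearning Survives Random Initialization

An exact solution that lasts $\eta^{-2}$ steps could be an artifact of symmetry. The concern is real here: the gradient has size $\eta$, so orthogonalization magnifies perturbations by $1/\eta$. Appendix C controls all perturbations of the encoders and decoders.

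**Theorem 4.1 (Stability, informal).** *Take a scalar task, an invertible $P$, and a stage with $\lambda_i>1/\sqrt2$. Suppose the first step across the target neither starts nor ends too close to it. Then sufficiently small initial perturbations grow by at most a factor independent of $\eta$, through stage $i$ and into the next transition. In particular, Gaussian encoders and decoders of width $H\gg\eta^{-6}$ follow the staircase that far with high probability.*

The case $i=1$ shows that the test error rises from $o(1)$ to a positive constant on every such graph. On odd cycles with $M\ge5$, the theorem also covers stage 2. There, **a randomly initialized network generalizes almost perfectly and later does worse than predicting zero, while its training loss stays $O(\eta^2)$.** On odd cycles the threshold $1/\sqrt2$ is sharp for the linearized dynamics (Appendix E).

## 5 What Weight Decay and Momentum Change

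Decoupled weight decay multiplies the weights by $1-\eta\gamma$ at every step. Restoring the fit takes extra upward steps, and these favor the shared representation. Appendix D proves the following two results.

**Theorem 5.1 (Weight decay, informal).** *From small initialization, the singular value $s$ keeps its shared representation if $\gamma$ is above*

$$
\gamma_c=\frac{\eta\lambda_2}{2s^{2/3}}
$$

*by any fixed factor. If $\gamma$ is below $\gamma_c$ by any fixed factor, the test error rises to a positive constant.*

**Theorem 5.2 (Momentum, informal).** *Freeze the hidden layer, and train the encoders and decoders with Muon. For every momentum $\mu\in(0,1)$ and every schedule of small steps with $\sum\eta_t^2=\infty$, the shared component is learned and later falls below its size at initialization. This happens before $\sum\eta_t^2$ exceeds $C\log(1/\epsilon)$, with $C$ independent of $\mu$.*

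## 6 Discussion

In a shared representation, all trained routes through an encoder pull it in the same direction. This is why sharing is learned fastest [4]. It also makes the trained predictions most sensitive to a step: for fixed $x^\top\Lambda x$, the sensitivity $|\Lambda x|$ is largest at $\Psi_1$ and smallest at $\Psi_m$. The same property thus favors sharing while the loss falls and penalizes it while the loss oscillates. A statement about the inductive bias of Muon should therefore specify when training stops.

**Limitations and Future Work.** Our results are theoretical and concern linear networks on symmetric graphs. The full staircase requires exactly orthogonal initialization. Stability is proved only for scalar tasks and for stages above $1/\sqrt2$, and we do not know where a perturbed run goes afterward. The momentum result requires a frozen hidden layer. Irregular graphs, minibatches and Newton–Schulz approximations remain open, and may behave differently.

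## A Extended Related Work

**Muon before the loss converges.** Equal-rate learning of singular values is studied in [1, 6, 7, 8], and small-batch noise can restore sequential learning [18]. Rhee et al. [6] derive a power law for early alignment in a two-dimensional model. The exponent $2(1-\lambda_2)$ of our first stage comes from the same calculation.

**Muon after the loss converges.** Persistent oscillation at constant learning rate is described in [1, 6, 9]. The closest work on Muon is by Kumar [10], who shows that features can keep *improving* during period-two oscillations in teacher–student models. Janati et al. [11] study a collapse after grokking in Muon-trained transformers. We do not claim that it shares our mechanism. We know of no earlier proof that Muon abandons a generalizing solution at vanishing training loss, nor of a description of the solutions that replace it.

**Sharpness reduction.** The $x$-update in (1) is a normalized gradient step, so its time scale and its preference for small $|\Lambda x|$ are what [5] would predict. The tracking theorem of [5] concerns Euclidean normalization, with injected noise, over a bounded interval of rescaled time. It does not cover blockwise orthogonalization or infinite time, and we do not use it. Stability thresholds in other norms are studied in [12, 13].

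In matrix recovery, flatness has mostly been associated with low rank and good generalization [14, 15], although norm and sharpness can conflict [16]. Routing is a block matrix completion problem in which flattening destroys the lowest-rank solution. Finally, Theorem 5.1 balances decay against second-order growth, in the spirit of [17].

## B Theory on the Routing Task

**Assumption B.1.** The graph $E\subsetneq[M]^2$ is connected. Any edge can be mapped to any other by a permutation of the inputs and a permutation of the outputs that together preserve $E$. With $A=[A_1\cdots A_M]$ and $B=[B_1\cdots B_M]$, initially $A^\top A=\epsilon^2I$, $B^\top B=\epsilon^2I$ and $W=0$, where $0<\epsilon\le1$.

The graph is then $k$-regular for some $k\ge2$. Connectedness gives $d_1=1$, with constant singular vectors. Since the graph is not complete, $m\ge2$.

Put $\pi_i=d_i/M$ and $\Gamma=\log(1/\epsilon)$. Unless stated otherwise, constants $c,C>0$ depend only on $E$ and on upper and lower bounds for the nonzero singular values of $T$.

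### B.1 The reduction

The symmetries of $E$ preserve $U_iU_i^\top$, $V_iV_i^\top$ and $U_iV_i^\top=\lambda_i^{-1}PV_iV_i^\top$. Taking traces and using $\langle P,U_iV_i^\top\rangle=d_i\lambda_i$ gives

$$
(U_iU_i^\top)_{oo}=(V_iV_i^\top)_{jj}=\pi_i,\qquad (U_iV_i^\top)_{oj}=\pi_i\lambda_i\quad\text{for }(o,j)\in E. \tag{2}
$$

By induction, the columns of $A$ and of $B$ stay in their initial spans. The matrix $W$ maps the first span into the second and vanishes on its orthogonal complement. We may therefore use orthonormal coordinates on these spans in which $A(0)=\epsilon I$ and $B(0)=\epsilon I$.

Let $T=\sum_\ell s_\ell y_\ell z_\ell^\top$ be a compact SVD, and consider states of the form

$$
\begin{aligned}
A&=\sum_{\ell,i}a_{\ell i}\,V_iV_i^\top\otimes z_\ell z_\ell^\top+A_\perp,\\
B&=\sum_{\ell,i}a_{\ell i}\,U_iU_i^\top\otimes y_\ell y_\ell^\top+B_\perp,\\
W&=\sum_{\ell,i}w_{\ell i}\,U_iV_i^\top\otimes y_\ell z_\ell^\top .
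\end{aligned}\tag{3}
$$

Here $A_\perp$ and $B_\perp$ are multiples of the complementary projections. The initial state has this form.

By (2), the residual masked to $E$ is $\mathcal R=kP\otimes\sum_\ell r_\ell y_\ell z_\ell^\top$, where $r_\ell=s_\ell-\sum_i\pi_i\lambda_iw_{\ell i}a_{\ell i}^2$. Hence

$$
\begin{aligned}
-\nabla_WL&=B\mathcal RA^\top=k\sum_{\ell,i}r_\ell\lambda_ia_{\ell i}^2\,U_iV_i^\top\otimes y_\ell z_\ell^\top,\\
-\nabla_AL&=W^\top B\mathcal R=k\sum_{\ell,i}r_\ell\lambda_iw_{\ell i}a_{\ell i}\,V_iV_i^\top\otimes z_\ell z_\ell^\top,
\end{aligned}\tag{4}
$$

and symmetrically for $B$.

Orthogonalizing the first matrix replaces each coefficient by its sign. For the second, the $j$-th block of any matrix $\sum c_{\ell i}V_iV_i^\top\otimes z_\ell z_\ell^\top$ is

$$
\sum_\ell\Big[\Big(\sum_ic_{\ell i}V_iV_i^\top e_j\Big)\otimes z_\ell\Big]z_\ell^\top .
$$

The bracketed vectors are orthogonal. By (2), their lengths are $(\sum_i\pi_ic_{\ell i}^2)^{1/2}$ for every $j$. Blockwise orthogonalization divides $c_{\ell i}$ by this length.

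Thus (3) is preserved and different $\ell$ decouple. Fix one $\ell$ and drop it from the notation. Under Spectral GD, all $w_i$ share a value $w$. Set $x_i=\sqrt{\pi_i}\,a_i$. The first step gives $w_1=\eta$ and leaves $x_i=\epsilon\sqrt{\pi_i}$. Later steps follow (1) as long as $w$ and all $x_i$ are positive, which the proof of Theorem B.4 ensures.

We write

$$
q=x^\top\Lambda x,\quad f=wq,\quad r=s-f,\quad n=|\Lambda x|,\quad v=\frac{\Lambda x}{n},\quad \nu=q+2wn,\quad p_i=\frac{\lambda_ix_i^2}{q}.
$$

The coefficient of $s\,yz^\top$ in $F_{oj}$ is $Y_{oj}$, where

$$
Y=\frac fs\sum_ip_i\Psi_i,\qquad \sum_ip_i=1,\qquad n^2=q\sum_i\lambda_ip_i .
$$

For Spectral GD we assume that $r_t\ne0$ for all $t$. Given the hyperparameters, $f_t$ is determined by a finite sequence of signs, so this excludes only countably many $s$. We let $t_0$ be the first step with $f_t\ge s$.

### B.2 Gradient descent

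**Theorem B.2.** *For each $\epsilon$ and all sufficiently small $\eta$, GD converges to a pattern within $C\epsilon^3$ of $\Psi_1$.*

*Proof.* By (4), GD is the Euler scheme, with steps $\eta k\epsilon r_t$, for

$$
\frac{da_i}{d\varphi}=\frac{\lambda_ia_iw_i}{\epsilon},\qquad \frac{dw_i}{d\varphi}=\frac{\lambda_ia_i^2}{\epsilon}.
$$

The solution is $a_i=\epsilon\sec(\lambda_i\varphi)$ and $w_i=\epsilon\tan(\lambda_i\varphi)$. Along it, $f=\sum\pi_i\lambda_iw_ia_i^2$ has positive derivative and reaches $s$ at some $\varphi_*<\pi/2$. The terms with $i\ge2$ are then $O(\epsilon^3)$.

Near this arc, a GD step raises $f$ by between $c_\epsilon\eta r_t$ and $C_\epsilon\eta r_t$. So $r_t$ stays positive and decays geometrically. By convergence of the Euler scheme, the limit tends to the point $\varphi_*$ as $\eta\to0$. ∎

### B.3 Unlearning

**Lemma B.3.** *Suppose $w_t,q_t\asymp1$ and $\eta$ is small. Then*

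$$
f_{t+1}-f_t=\sigma_t\eta\nu_t+O(\eta^2). \tag{5}
$$

*If $\sigma_{t+1}=-\sigma_t$, put $e_t=v_t-v_{t+1}=O(\eta)$. Then $w_{t+2}=w_t$, $x(t+2)=x(t)+\eta\sigma_te_t$, and*

$$
f_{t+2}-f_t=\eta w_t\big(\sigma_tn_t|e_t|^2+\eta\,e_t^\top\Lambda e_t\big). \tag{6}
$$

*In particular, $0\le\sigma_t(f_{t+2}-f_t)\le C_0\eta^3$ for a constant $C_0$.*

*Proof.* Expand $f=w\,x^\top\Lambda x$ and use $\Lambda x(t)=n_tv_t$. For (6), note that $2v_t^\top e_t=|e_t|^2$, because $v_t$ and $v_{t+1}$ are unit vectors. ∎

**Theorem B.4.** *There is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and $\epsilon\le1$, we have $t_0\asymp1/\eta$. For all $t\ge t_0$,*

$$
|r_t|\le C\eta,\qquad |w_t-w_{t_0}|\le2\eta,\qquad 1-p_m(t)\le C\epsilon^{-C}e^{-c\eta^2(t-t_0)} .
$$

*Proof.* **Growth.** Up to $t_0$ we have $w_t=\eta t$, and no $x_i$ decreases. The function $\sqrt q$ is a norm of $x$. A step of (1) raises it by at most $\eta$, and by convexity by at least $\eta n/\sqrt q\ge\eta\sqrt{\lambda_m}$. So

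$$
c\big(\epsilon+\eta(t-1)\big)\le\sqrt{q_t}\le\epsilon+\eta t\qquad(1\le t\le t_0). \tag{7}
$$

Hence $\eta t_0\asymp1$, and $w,q\asymp1$ at steps $t_0-1$ and $t_0$.

**Confinement.** We apply Lemma B.3 on the region $w\in[w_{t_0}/2,2w_{t_0}]$, $f\in[s/2,2s]$. The following induction keeps the iterates inside it.

As long as the signs alternate from step $t_0-1$, the variable $w$ takes two values and $|r_t|\le|f_t-f_{t-1}|\le C\eta$.

Suppose alternation first fails at $t_1$, so that $\sigma_{t_1}=\sigma_{t_1-1}=-\sigma_{t_1-2}$. Then $s$ lies between $f_{t_1-2}$ and $f_{t_1}$, and therefore $|r_{t_1}|\le C_0\eta^3$.

Whenever $|r_t|\le C_0\eta^3$, equation (5) forces $\sigma_{t+1}=-\sigma_t$. By (6), these two steps move $f$ in the direction of $s$ by at most $C_0\eta^3$. So $|r_{t+2}|\le C_0\eta^3$ and $w_{t+2}=w_t$. This proves the first two bounds. It also gives $n_t\asymp1$, so every $x_i$ stays positive.

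**Drift.** A step multiplies $x_i$ by $1+\lambda_ih$, where $h=\eta\sigma_t/n_t$. Let $g_i=\lambda_i^{-1}\log x_i$. For $i<m$, each step after $t_0$ raises $g_m-g_i$ by

$$
\tfrac12(\lambda_i-\lambda_m)h^2+O(|h|^3)\ge c\eta^2 .
$$

At $t_0$ we have $g_m-g_i\ge-C(1+\Gamma)$, and $g_m\le C$ at all times. Thus $x_i\le C\epsilon^{-C}e^{-c\eta^2(t-t_0)}$. ∎

### B.4 The staircase

For $t\ge t_0$ put $\tau(t)=\eta^2(t-t_0)/(s^{2/3}\Gamma)$. Define $\tau_i$ as in Theorem 3.3, with $\tau_0=-\infty$ and $\tau_m=\infty$.

**Theorem B.5.** *Let $0<\eta\le\epsilon\to0$.*

1. *We have $1-p_1(t_0)\le C\epsilon^{2(1-\lambda_2)}$. Uniformly in $t\ge t_0$, $w_t\to s^{1/3}$ and $q_t\to s^{2/3}$.*
2. *Uniformly for $\tau(t)$ in compact subsets of $(\tau_{i-1},\tau_i)$, we have $Y(t)\to\Psi_i$.*
3. *Uniformly for $\tau(t)$ in compact subsets of $[0,\tau_i)$, we have $\sum_{l>i}p_l(t)\to0$.*

*Proof.* Put

$$
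b_t=\sum_{1\le u<t}\frac{\eta\sigma_u}{n_u},\qquad \xi_t=\frac1\Gamma\sum_{t_0\le u<t}\frac{\eta^2}{n_u^2}.
$$

We expand $\log(1+\lambda_i\eta\sigma_u/n_u)$ to first order before $t_0$, and to second order afterward. By (7) and $\eta\le\epsilon$, the errors before $t_0$ total at most $C\sum u^{-2}$. While $\tau(t)$ is bounded, the later errors total $O(\eta\Gamma)=O(1)$. Therefore

$$
\log x_i(t)=\lambda_i\big(b_t-\Gamma\psi_i(\xi_t)\big)+O(1),\qquad \psi_i(\xi)=\frac1{\lambda_i}+\frac{\lambda_i\xi}2 . \tag{8}
$$

**First fit.** For $t\le t_0$, equation (8) gives $x_i\asymp\epsilon(x_1/\epsilon)^{\lambda_i}$. This proves the bound on $p_1(t_0)$. Together with (7), it shows that $x_1/n\to1$ uniformly once $\eta t\ge\sqrt\epsilon$.

The increments of $x_1$ are $\eta x_1/n$, so $x_1(t_0)=w_{t_0}+o(1)$. Hence $w_{t_0}^3\to s$, and Theorem B.4 completes part 1.

**Later stages.** For $t\ge t_0$ we have $\max_ix_i\asymp1$. So (8) forces $b_t=\Gamma\min_l\psi_l(\xi_t)+O(1)$, and

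$$
x_i(t)\asymp\epsilon^{\lambda_i(\psi_i(\xi_t)-\min_l\psi_l(\xi_t))}. \tag{9}
$$

The numbers $\xi_i^*=2/(\lambda_i\lambda_{i+1})$ increase with $i$, and

$$
\psi_{i+1}(\xi)-\psi_i(\xi)=\tfrac12(\lambda_i-\lambda_{i+1})(\xi_i^*-\xi).
$$

Set $\xi_0^*=-\infty$ and $\xi_m^*=\infty$. On $(\xi_{i-1}^*,\xi_i^*)$, the unique minimizing index is then $i(\xi)=i$. On compact subsets of this interval, (9) gives $p_i\to1$ and $n^2\to s^{2/3}\lambda_i$. On compact subsets of $[0,\xi_i^*)$, it gives $p_l\to0$ for all $l>i$.

It remains to convert $\xi$ to time. Since $n\asymp1$ throughout, including near the breakpoints,

$$
\tau(t)=s^{-2/3}\sum_{t_0\le u<t}n_u^2(\xi_{u+1}-\xi_u)=\int_0^{\xi_t}\lambda_{i(\xi)}\,d\xi+o(1).
$$

The integral up to $\xi_i^*$ equals $2/\lambda_2+2\sum_{l=2}^i(1/\lambda_{l+1}-1/\lambda_{l-1})=\tau_i$. ∎

## C Theory on Random Initialization

In this appendix $d_{\rm in}=d_{\rm out}=1$, $T=s>0$, and $P$ is invertible. Quantities without a tilde refer to the run of Appendix B.

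Call that run *centered* if $s$ lies in the middle half of $[f_{t_0-1},f_{t_0}]$. The growth phase does not depend on $s$, so this condition holds for half of the targets in each such interval.

**Theorem C.1.** *Let $\lambda_i>1/\sqrt2$. There is $c_0>0$ with the following property. Let $t_*$ be the first step after $t_0$ with $\sum_{l>i}p_l>c_0$. For every small $\epsilon$ there are $c_\epsilon,C_\epsilon,\eta_\epsilon>0$ such that, if $\eta\le\eta_\epsilon$ and the run is centered, then every initialization with $\tilde W=0$ and*

$$
\delta:=\|\tilde A^\top\tilde A-\epsilon^2I\|_F+\|\tilde B^\top\tilde B-\epsilon^2I\|_F\le c_\epsilon\eta^3
$$

*satisfies $|\tilde F_{oj}(t)-F_{oj}(t)|\le C_\epsilon\delta$ for all pairs $(o,j)$ and all $t\le t_*$.*

*For independent $\mathcal N(0,\epsilon^2/H)$ entries, the condition on $\delta$ fails with probability at most $C_\epsilon/(H\eta^6)$.*

Since $\lambda_m^2\le\sum\pi_l\lambda_l^2=1/k\le1/2$, we have $i<m$. By Theorem B.5, $\tau(t_*)\to\tau_i$ as $\epsilon\to0$.

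### C.1 The linearized step

Let $U,V$ be the square orthogonal matrices of singular vectors of $P$. Index their columns by $\alpha,\beta$, repeating each $\lambda_l$ and $a_l$ according to multiplicity. After rotating the hidden coordinates, (3) reads

$$
A=\operatorname{diag}(a)V^\top,\qquad B=\operatorname{diag}(a)U^\top,\qquad W=wI .
$$

Let $J$ be the Jacobian of $\theta=(A,W,B)\mapsto(F_{oj})_{(o,j)\in E}$. Let $\mathcal D$ be the derivative of blockwise orthogonalization at $J^\top\mathbf 1$. It has two kinds of blocks:

- At a vector $g$, it is $(I-gg^\top/|g|^2)/|g|$.
- At a positive diagonal matrix $\operatorname{diag}(g)$, differentiating the polar decomposition shows that it maps $X$ to $\Omega$, where $\Omega_{\alpha\beta}=(X_{\alpha\beta}-X_{\beta\alpha})/(g_\alpha+g_\beta)$.

Both blocks are symmetric and positive semidefinite.

The step is $\theta\mapsto\theta+\eta\operatorname{orth}(J^\top(s\mathbf 1-F))$. At a state of the form (3), the residual is $r\mathbf 1$, so the derivative of the step is

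$$
\mathcal M=I-\frac{\eta}{|r|}Q+\eta\sigma Z,\qquad Q=\mathcal DJ^\top J,\qquad Z=\mathcal D\,\partial_\theta(J^\top\mathbf 1). \tag{10}
$$

The nonzero eigenvalues of $Q$ are those of $K=J\mathcal DJ^\top\succeq0$.

**Lemma C.2.** *If $w$ and all $x_l$ are positive, then $\ker K=\mathbb R\mathbf 1$. For every $i$,*

$$
\|K\|\le(\lambda_i^{-2}-1)\,\nu+C(1+w/n)\sum_{l>i}x_l^2 .
$$

*Proof.* Fix $\rho\in\mathbb R^E$ and put $S=\sum_{l>i}x_l^2$. We bound $\rho^\top K\rho$ block by block.

**Encoders and decoders.** Let $\bar B_j$ be the average of the $B_o$ over the neighbors $o$ of $j$. By (2), these neighbors satisfy $|B_o|=|x|$ and $B_o^\top\bar B_j=|\bar B_j|^2=n^2$. So the part of $B_o$ orthogonal to $\bar B_j$ is $B_o-\bar B_j$. Encoder $j$ therefore contributes

$$
\frac{w}{kn}\Big|\sum_{o\sim j}\rho_{oj}(B_o-\bar B_j)\Big|^2\le\frac wn\big(|x|^2-n^2\big)\sum_{o\sim j}\rho_{oj}^2 . \tag{11}
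$$

Since $|x|^2\le n^2/\lambda_i^2+S$, all encoders and decoders together contribute at most

$$
\big(2wn(\lambda_i^{-2}-1)+2wS/n\big)|\rho|^2 .
$$

The $B_o$ are linearly independent. So the left side of (11) vanishes only if $\rho$ is constant on the edges at $j$, and the same holds at each decoder. Connectedness gives $\ker K\subseteq\mathbb R\mathbf 1$. Conversely, $\mathcal DJ^\top\mathbf 1=0$ because orthogonalization is scale invariant.

**Hidden layer.** Here $g_\alpha=k\lambda_\alpha a_\alpha^2$ and $X=\sum_E\rho_{oj}B_oA_j^\top$. The contribution is

$$
\sum_{\alpha<\beta}\frac{(X_{\alpha\beta}-X_{\beta\alpha})^2}{g_\alpha+g_\beta}. \tag{12}
$$

We have $|X_{\alpha\beta}|\le a_\alpha a_\beta|\rho|$. So the terms involving a singular value below $\lambda_i$ total at most $CS|\rho|^2$.

Let $h$ be the sum of the remaining terms, and let $\Omega$ be the skew matrix $\mathcal DX$ with all other entries set to zero. Then

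$$
h=\sum_{\alpha,\beta}g_\beta\Omega_{\alpha\beta}^2=\langle X,\Omega\rangle=\frac12\sum_E\rho_{oj}(B_o-A_j)^\top\Omega(A_j+B_o).
$$

On every edge, $|B_o-A_j|^2=2(|x|^2-q)$. Moreover,

$$
\sum_E(A_j+B_o)(A_j+B_o)^\top=\operatorname{diag}\big(2(1+1/\lambda_\beta)g_\beta\big).
$$

Cauchy–Schwarz now gives $h^2\le|\rho|^2(|x|^2-q)(1+1/\lambda_i)\,h$. Since $|x|^2\le q/\lambda_i+S$, we obtain $h\le\big(q(\lambda_i^{-2}-1)+CS\big)|\rho|^2$. Adding the contributions proves the bound. ∎

### C.2 Proof of Theorem C.1

Choose first $c_0$ and then $\epsilon$ small, and take $\eta\le\epsilon$. By Theorem B.5, $\nu_t=s^{2/3}\big(1+2(\sum_l\lambda_lp_l)^{1/2}\big)+o(1)$. We have $1+2\cdot2^{-1/4}>2.68$ and $\lambda_i^{-2}-1<1$. With Lemma C.2, this gives, for $t_0-1\le t\le t_*$,

$$
2.6\,s^{2/3}\le\nu_t\le3.01\,s^{2/3},\qquad \|K_t\|\le(1-c)\nu_t . \tag{13}
$$

From now on, constants may depend on $\epsilon$. Thus $t_*\le C\eta^{-2}$, and (9) gives $x_l(t)\ge c$ for all $l$ and all $t\le t_*$.

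**The signs alternate with a margin.** Put $\Sigma_t=r_t+r_{t+1}$. Centering gives $|\Sigma_{t_0-1}|\le\frac12\eta\nu_{t_0}+O(\eta^2)$. While the signs alternate, (6) gives

$$
\Sigma_{t+1}-\Sigma_t=-\sigma_t\eta w_tn_t|e_t|^2+O(\eta^4).
$$

Consecutive increments cancel up to $O(\eta^4)$, because $e_t+e_{t+1}=v_t-v_{t+2}=O(\eta^2)$. So if the signs alternate through step $t\le t_*$, then $\Sigma_t=\Sigma_{t_0-1}+O(\eta^2)$.

By (5) and (13), it follows that $|r_t+r_{t+1}|\le0.6\,|r_t-r_{t+1}|$. Hence the signs alternate once more, and

$$
u_t:=\frac{|r_t|}{|r_t|+|r_{t+1}|}\in[0.2,0.8]. \tag{14}
$$

**An adapted norm.** For $t_0/2\le t\le t_*$, the pair $(w,x)$ stays in a compact set with positive coordinates. By Lemma C.2, $Q$ has $|E|-1$ positive eigenvalues. Its rank is at most $\operatorname{rank}(\mathcal D^{1/2}J^\top)=|E|-1$.

So zero is a semisimple eigenvalue of $Q$, separated from the others. The projection $\Pi$ onto $\ker Q$ along $\operatorname{ran}Q$ is therefore smooth in $(w,x)$. Define

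$$
\|\zeta\|_t^2=|J_t\zeta|^2+|\Pi_t\zeta|^2 .
$$

If $J\zeta=0$ then $\Pi\zeta=\zeta$, so this is a norm, uniformly equivalent to the Euclidean one. Since $\Pi Q=0$ and $J^\top JQ$ is symmetric, $Q_t$ is self-adjoint in this norm. In particular, $\Pi_t$ is an orthogonal projection.

**Two steps expand by at most $1+C\eta^2$.** For $t\ge t_0-1$, write

$$
\mathcal M_{t+1}\mathcal M_t=\mathcal M^0+\mathcal E,\qquad 
\mathcal M^0=\Big(I-\frac{\eta Q_t}{|r_{t+1}|}\Big)\Big(I-\frac{\eta Q_t}{|r_t|}\Big),\qquad \mathcal E=O(\eta).
$$

The map $\mathcal M^0$ is the identity on $\ker Q_t$. For a nonzero eigenvalue $\kappa$ of $Q_t$, put

$$
z=\frac{\eta\kappa}{|r_t|+|r_{t+1}|}=\frac{\kappa}{\nu_t}+O(\eta).
$$

The corresponding eigenvalue of $\mathcal M^0$ is

$$
1-\frac{z(1-z)}{u_t(1-u_t)} . \tag{15}
$$

By compactness and (13), $z\in[c,1-c]$. By (14), the value (15) then lies in $[-9/16,\,1-c]$.

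On the kernel, the first-order terms cancel. Indeed, (10) gives

$$
\Pi_t\mathcal E\Pi_t=-\frac{\eta}{|r_{t+1}|}\Pi_tQ_{t+1}\Pi_t+\eta\sigma_t\Pi_t(Z_t-Z_{t+1})\Pi_t+O(\eta^2)=O(\eta^2),
$$

where we used $\Pi_tQ_{t+1}\Pi_t=(\Pi_t-\Pi_{t+1})Q_{t+1}(\Pi_t-\Pi_{t+1})$. With $\zeta'=(I-\Pi_t)\zeta$, we conclude that

$$
\|\mathcal M_{t+1}\mathcal M_t\zeta\|_t^2\le(1+C\eta^2)\|\zeta\|_t^2-c\|\zeta'\|_t^2+C\eta\|\zeta'\|_t\|\zeta\|_t\le(1+C'\eta^2)\|\zeta\|_t^2 .
$$

The norms at steps $t$ and $t+2$ differ by a factor $1+O(\eta^2)$, by Lemma B.3.

**The approach to the target.** For $t_0/2\le t<t_0$, centering and (5) give $r_t\ge c\eta(t_0-t)$. So $\eta\|K_t\|/r_t\le2$ at all but boundedly many of these steps, and then $\|\mathcal M_t\|_t\le1+C\eta$. At the exceptional steps, $\|\mathcal M_t\|_t\le C$. Consecutive norms differ by a factor $1+O(\eta)$.

There are $O(1/\eta)$ approach steps and $O(\eta^{-2})$ oscillating steps. Hence every product of consecutive matrices $\mathcal M_t$ between $t_0/2$ and $t_*$ has norm at most $C$.

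**The first half of the growth phase.** As in Appendix B.1, we may choose coordinates in which the perturbed run starts at $(\tilde A^\top\tilde A)^{1/2}$ and $(\tilde B^\top\tilde B)^{1/2}$. Both equal $\epsilon I+O(\delta)$. Let $\Delta_t$ be the largest deviation of $(A,B)$ up to step $t$, and let $\omega_t=\|\tilde W_t-W_t\|$.

For $t\le t_0/2$ we have $r_t\ge s/3$, so the gradient in $W$ has all singular values at least $c$. While the deviations are small, this gives $\omega_{t+1}\le\omega_t+C\eta(\Delta_t+\omega_t)$. Since $\omega_0=0$, we get $\omega_t\le C\eta t\Delta_t$.

The encoder and decoder gradients vanish in both runs at $t=0$. Afterward they have length at least $c\eta t$ and deviation at most $C\eta t\Delta_t$. So $\Delta_{t+1}\le(1+C\eta)\Delta_t$, and all deviations in this phase are at most $C\delta$.

**Nonlinear terms.** For $t_0/2\le t\le t_*$ we have $|r_t|\ge c\eta$. Within distance $c\eta$ of $\theta_t$, the second derivative of the step is therefore at most $C/\eta$. Variation of constants gives

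$$
|\tilde\theta_t-\theta_t|\le C\delta+\frac C\eta\sum_{t_0/2\le u<t}|\tilde\theta_u-\theta_u|^2 .
$$

The sum has $O(\eta^{-2})$ terms. If $\delta\le c\eta^3$ with $c$ small, induction yields $|\tilde\theta_t-\theta_t|\le2C\delta$.

Finally, Gaussian entries satisfy $\mathbb E\|\tilde A^\top\tilde A-\epsilon^2I\|_F^2=\epsilon^4M(M+1)/H$. Markov's inequality gives the probability bound. ∎

## D Theory on Weight Decay and Momentum

### D.1 Weight decay

Let $\gamma=\beta\eta$ with $\beta>0$ fixed, and put $\varrho=1-\beta\eta^2$. The reduction of Appendix B.1 gives

$$
w\leftarrow\varrho w+\eta\sigma,\qquad x\leftarrow\varrho x+\eta\sigma v .
$$

**Theorem D.1.** *Let $\beta_c=\lambda_2/(2s^{2/3})$ and $0<\eta\le\epsilon\to0$.*

1. *If $\beta>\beta_c$, then $\sup_{t\ge t_0}\|Y(t)-\Psi_1\|\to0$.*
2. *If $\beta<\beta_c$, then $Y(t_0)\to\Psi_1$, but this supremum stays bounded away from zero.*

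*Proof.* Constants may depend on $\beta$. Before $t_0$, the variables $\varrho^{-t}(w,x)$ follow the growth phase of (1), with steps $\eta(1+O(\eta))$. The first-fit argument of Theorem B.5 applies unchanged. At $t_0$ it gives $w,x_1\to s^{1/3}$ and $z:=|(x_2,\dots,x_m)|\to0$.

Fix a small $\delta>0$ and put $D=w-x_1$. Let $t_*$ be the first step after $t_0$ with $\max(z,|D|)>\delta$. Equation (5) still holds, so up to $t_*$ we have $|r|\le C\eta$. Consequently $w,x_1,n=s^{1/3}+O(\delta)$.

We first show that $D$ stays small. Put $\chi=1-x_1/n=O(\delta^2)$. Then

$$
D_{t+1}=\varrho D_t+\eta\sigma_t\chi_t,\qquad \eta\sigma_t=\frac{r_t-r_{t+1}}{\nu_t}+O(\eta^2).
$$

Each coordinate changes by a factor $1+O(\eta)$ per step, so $\chi/\nu$ changes by $O(\eta\delta^2)$. The corrected quantity $\hat D=D+r\chi/\nu$ therefore satisfies

$$
\hat D_{t+1}=\varrho\hat D_t+O(\eta^2\delta^2).
$$

Summing the geometric series gives $|D|\le o(1)+C\delta^2<\delta$ through step $t_*$. So an exit can occur only through $z>\delta$.

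Let $g_i=\lambda_i^{-1}\log x_i$. Each step before $t_*$ changes $g_i-g_1$ by

$$
(1-\lambda_i)\,\eta^2\Big[\frac1{2n^2}-\frac\beta{\lambda_i}+O(\eta)\Big].
$$

If $\beta>\beta_c$ and $\delta$ is small, the bracket is below $-c$ for every $i\ge2$. Then $z_t\le Cz_{t_0}e^{-c\eta^2(t-t_0)}$, and $t_*=\infty$.

If $\beta<\beta_c$, the bracket exceeds $c$ for $i=2$. Then $t_*<\infty$, and $1-p_1(t_*)\ge c\delta^2$. ∎

### D.2 Momentum

Set $W$ to the orthogonalization of $-\nabla_WL$ at initialization, and freeze it. Then $w=1$ and $f=q$. The momentum buffers have the same form as the gradients (4), so Muon reduces to

$$
G_t=\mu G_{t-1}+r_t\Lambda x(t),\qquad x(t+1)=x(t)+\eta_t\frac{G_t}{|G_t|},\qquad G_{-1}=0 .
$$

**Theorem D.2.** *Fix $\mu\in(0,1)$ and a small $\epsilon$. Let $0<\eta_t\le\eta$ with $\sum\eta_t^2=\infty$, where $\eta$ is small in terms of $\mu$ and $\epsilon$.*

1. *The step $t_0$ is finite, $1-p_1(t_0)\le C\epsilon^{2(1-\lambda_2)}$, and $|r_t|\le C_\mu\eta$ for all $t\ge t_0$.*
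2. *There is $t_1>t_0$ with $x_1(t_1)<x_1(0)$, hence $p_1(t_1)\le C\epsilon^2$, and with $\sum_{t<t_1}\eta_t^2\le C\Gamma$.*

*The constant $C$ does not depend on $\mu$.*

*Proof.* **Fitting.** While $q\le2s$, the map $x\mapsto r\Lambda x$ is Lipschitz. So

$$
G_t=(1+\mu+\dots+\mu^t)\,r_t\Lambda x(t)+O_\mu(\eta). \tag{16}
$$

Before $t_0$, all entries of $G_t$ are positive. Each step raises $q$ by at least $c\epsilon\eta_t$, so $t_0$ is finite.

While $r_t\ge\sqrt\eta$, the step direction is $v+O_{\mu,\epsilon}(\sqrt\eta)$ by (16). The rest of the path to $t_0$ has length $O_\epsilon(\sqrt\eta)$. By Grönwall's inequality, as $\eta\to0$ the point $x(t_0)$ converges to the intersection of the curve $b\mapsto e^{b\Lambda}x(0)$ with $\{q=s\}$. At that point $x_i\le C\epsilon^{1-\lambda_i}$.

After $t_0$, suppose $|r_t|$ exceeds a large multiple of $\eta$, depending on $\mu$. Then (16) shows that the step moves $q$ toward $s$. Every step changes $q$ by $O(\eta)$, so $|r_t|\le C_\mu\eta$ by induction.

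**Unlearning.** We use a discrete form of Sturm's comparison argument. Let $t_1\le\infty$ be the first step with $x_1(t)<x_1(0)$, and define

$$
g_i=\frac1{\lambda_i}\log\frac{x_i(t)}{x_i(0)},\qquad \zeta_i=\frac{G_{t,i}}{\lambda_ix_i(t)} .
$$

We claim that for $t<t_1$ we have $G_t\ne0$, $g_i\ge g_1$ and $\zeta_i\ge\zeta_1$. This holds at $t=0$.

Assume it at step $t$. Since $g_i\ge g_1\ge0$, we have $x_i(t)\ge x_i(0)$. Put $h=\eta_t/|G_t|$ and $y_i=h\zeta_i$. Then

$$
x_i(t+1)=x_i(t)(1+\lambda_iy_i),\qquad \sum_i\lambda_i^2x_i^2y_i^2=\eta_t^2,\qquad \zeta_i(t+1)=r_{t+1}+\frac\mu h\,\frac{y_i}{1+\lambda_iy_i}.
$$

The middle identity gives $|y_i|\le1/2$ and $\max_iy_i^2\ge c\eta_t^2$. For $i\ge2$,

$$
\frac{y_i}{1+\lambda_iy_i}\ge\frac{y_1}{1+\lambda_iy_1}\ge\frac{y_1}{1+y_1}.
$$

Equality throughout requires $y_i=y_1=0$, which cannot hold for all $i$. So the order of the $\zeta_i$ persists, and $G_{t+1}\ne0$.

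The increment of $g_i-g_1$ is

$$
\int_{y_1}^{y_i}\frac{dz}{1+\lambda_iz}+\int_0^{y_1}\frac{(1-\lambda_i)z\,dz}{(1+z)(1+\lambda_iz)}\ge c\big(y_i-y_1+y_1^2\big)\ge c'\big(y_i^2+y_1^2\big).
$$

This proves the claim. It also shows that $\sum_{i\ge2}(g_i-g_1)$ gains at least $c\eta_t^2$ per step. Before $t_1$ this sum is at most $C\Gamma$, because $g_1\ge0$ and $x$ is bounded. Part 2 follows. ∎

## E Questions and Answers

- **Is the threshold $1/\sqrt2$ an artifact of the proof?** Not on odd cycles. Write $P=(I+R)/2$, with $R$ the cyclic shift, and test $K$ on $\rho=I-R$. Then (11) is an equality. If $i\ge2$ and $\lambda_i=\cos\phi$, the matrix $U_i^\top\rho V_i$ is $2\sin\phi$ times a quarter turn. Its term in (12) therefore equals $\lambda_ix_i^2\tan^2\!\phi\,|\rho|^2$. On stage $i$, this gives $\|K\|\ge(\lambda_i^{-2}-1-o(1))\nu$, matching Lemma C.2. For $\lambda_i<1/\sqrt2$ we get $z>1$, and the multiplier (15) exceeds one. Stages 3 and 4 of the table should thus be expected only under exact symmetry.

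- **Why does spectral gradient flow miss the effect?** The first transition occurs at flow time $\eta t\asymp\Gamma/\eta$. This leaves every bounded time interval as $\eta\to0$.

- **Does this explain the routing experiment of [1]?** We do not claim so, since that experiment uses minibatches. Also, the exponent $2(1-\lambda_2)$ is only about $0.2$ on their graph, so at ordinary initialization scales even a full-batch run may never come close to $\Psi_1$. Our results show that shrinking the initialization until it does come close gives only a temporary remedy.
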